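# Differentially Private Diffusion Models: A Short Proof of the Error Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Tang bound the long-run Wasserstein-2 error of differentially private normalized SGD, as used for score matching, by a nine-term expression in the step size $\eta$ and the dimension $d$. We give a short, elementary proof of the stronger bound $O(1+\eta^2d^2)$. It follows from one affine recursion for the hyperbolic cosine of the distance to the minimizer. The proof works for every step size and uses only two of the six original assumptions. In particular, it drops the global bounds on gradient moments, which are incompatible with the assumed strong convexity. Under the two remaining assumptions, the new rate is optimal.

## 1 Introduction

A diffusion model trained on sensitive data can be made differentially private by limiting the size of each per-sample gradient and adding Gaussian noise [1, 6]. Both operations move the trained parameter away from the optimum. Huang and Tang [11, Theorem 11] quantify this effect for normalized private SGD (DP-NSGD). Under six assumptions on the losses and a restriction on the step size, their theorem states that the iterates $\tilde x_t$ and the objective $f$ satisfy

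$$
\limsup_{t\to\infty} W_2(f(\tilde x_t),f^*)=O\big(1+\eta^{1/2}d^{1/2}+\eta^{3/4}d^{3/4}+\eta d+\eta^{3/2}d^{3/2}+\eta^2d^2+\eta^3d^{9/4}+\eta^4d^3+\eta^6d^4\big). \tag{1}
$$

Their proof couples DP-NSGD with ordinary SGD and expands the fourth power of the distance between the two into 21 terms. It then locates the fixed point of a recursion with fractional powers, and finishes with a convergence theorem for SGD [7].

This paper compares DP-NSGD directly with the minimizer, which removes all of these steps.

### 1.1 Our Contributions

We prove (1) with its right-hand side replaced by $O(1+\eta^2d^2)$, and with explicit constants. A single convexity inequality for $\cosh\|\cdot\|$ handles both the gradient step and the privacy noise. The complete argument is in Appendices B.1 and B.2. It uses no auxiliary process, concentration inequality or earlier convergence theorem.

The six assumptions of [11], read literally, cannot hold together, and they give (1) in one line (Remark 6). Our main proof does not exploit this. It assumes only smoothness and strong convexity, so it applies, for example, to ridge regression.

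Table 1 compares the two rates, and Appendix A discusses earlier work.

| range of $\theta$ | $\theta\ge1$ | $\frac12\le\theta<1$ | $0<\theta<\frac12$ |
|---|---|---|---|
| Huang and Tang [11] | $O(1)$ | $O(d^{2-2\theta})$ | $O(d^{4-6\theta})$ |
| Theorem 5 | $O(1)$ | $O(d^{2-2\theta})$ | $O(d^{2-2\theta})$ |

Table 1: Long-run error for $\eta=O(d^{-\theta})$. The transition at $\theta=\frac12$ disappears.

## 2 Preliminaries

### 2.1 Denoising Diffusion Probabilistic Models

A denoising diffusion model [9] is trained to recover the noise that was added to a data point. Each of the $n$ training samples contributes a loss $f_i(x)$, where $x\in\mathbb R^d$ is the model parameter. As in [11], the model enters the analysis only through assumptions on these losses.

### 2.2 Differential Privacy and Algorithms

For a normalization parameter $r>0$, write

$$
G_i(x):=\frac{\nabla f_i(x)}{r+\|\nabla f_i(x)\|},\qquad \bar G(x):=\frac1n\sum_{i=1}^nG_i(x).
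$$

Note that $\|G_i(x)\|\le1$.

**Definition 1** (DP-NSGD with singleton batch [11, 15])**.** *Fix $\tilde x_0\in\mathbb R^d$, a step size $\eta>0$ and a noise level $\sigma>0$. The iterates are*

$$
\tilde x_{t+1}=\tilde x_t-\eta\big(G_{i_t}(\tilde x_t)+z_t\big), \tag{2}
$$

*where $i_t$ is uniform on $[n]$, $z_t\sim\mathcal N(0,\sigma^2I_d)$, and all of these variables are independent.*

The privacy budget determines how large $\sigma$ must be [1, 15]. Our results hold for every $\sigma$.

## 3 Main Result

Let $f=\frac1n\sum_if_i$ and $f^*=\inf f$. A random variable has only one coupling with a constant, so

$$
W_2(f(\tilde x_t),f^*)^2=\mathbb E\big[(f(\tilde x_t)-f^*)^2\big]. \tag{3}
$$

We keep two hypotheses, which are Assumptions 4 and 6 of [11].

**Assumption 2** (Lipschitz continuity)**.** *For some $C_1>0$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le C_1\|x-y\|$ for all $i\in[n]$ and $x,y\in\mathbb R^d$.*

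**Assumption 3** (Dissipation)**.** *For some $C_3>0$, we have $(x-y)^T(\nabla f_i(x)-\nabla f_i(y))\ge C_3\|x-y\|^2$ for all $i\in[n]$ and $x,y\in\mathbb R^d$.*

Thus each $f_i$ is smooth and strongly convex, and so is $f$. Let $x^*$ be the minimizer of $f$. Integrating $\nabla f$ along a segment gives

$$
\frac{C_3}2\|x-x^*\|^2\le f(x)-f^*\le\frac{C_1}2\|x-x^*\|^2. \tag{4}
$$

Set $C_2:=\frac1n\sum_i\|\nabla f_i(x^*)\|^2$. This is the quantity in [11, Assumption 5], evaluated at the single point $x^*$, and it is always finite. Define

$$
\kappa:=\frac{C_3}{C_1}\in(0,1],\qquad b:=\frac r{C_1}+\frac{2\sqrt{C_2}}{C_3},\qquad R:=\frac{2b+4\eta(1+\sigma^2d)}{\kappa}. \tag{5}
$$

The main lemma says that the iterates settle within a distance of order $R$ from $x^*$.

**Lemma 4** (Main Lyapunov Lemma)**.** *Under Assumptions 2 and 3,*

$$
\limsup_{t\to\infty}\ \mathbb E\cosh\big(\|\tilde x_t-x^*\|/R\big)\le4.
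$$

Since $\cosh$ dominates a multiple of the fourth power, the theorem follows from (3) and (4).

**Theorem 5** (Main Result)**.** *Under Assumptions 2 and 3, for every initial point and all $\eta,r,\sigma>0$,*

$$
\limsup_{t\to\infty}W_2(f(\tilde x_t),f^*)\le5C_1R^2=O(1+\eta^2d^2).
$$

*The implied constant depends only on $C_1,C_2,C_3,r,\sigma$. In particular, (1) holds.*

**Remark 6** (The original assumptions)**.** Assumption 5 of [11] requires $\frac1n\sum_i\|\nabla f_i(x)\|^2=C_2$ at *every* $x$, and hence $\|\nabla f(x)\|^2\le C_2$. Together with the Polyak–Łojasiewicz condition [11, Assumption 8], whose constant is $C_8$, this gives

$$
0\le f(x)-f^*\le\frac{\|\nabla f(x)\|^2}{2C_8}\le\frac{C_2}{2C_8}\qquad\text{for all }x.
$$

By (3), this line proves the theorem of [11] exactly as printed, uniformly in $r$ and $\sigma$. However, dissipation forces $\|\nabla f(x)\|\ge C_3\|x-x^*\|$, so no losses on $\mathbb R^d$ satisfy all the printed assumptions. This conflict is known in the SGD literature [13]. It is the reason we use $C_2$ only at $x^*$.

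The last statement shows that both terms of the rate are needed, as is some dependence on $r$. It plays no part in the proof of Theorem 5.

**Proposition 7** (Sharpness)**.** *Let $W:=\limsup_tW_2(f(\tilde x_t),f^*)$.*

1. *Under Assumptions 2 and 3, $W\ge C_3\sigma^4\eta^2d^2/8$.*
2. *If $f_i(x)=\|x\|^2/2$ for all $i$, then $W\ge r\sigma^2\eta d/4$.*
3. *For $r=1$ and every $d$, there are losses with $C_1=C_3=1$ and $C_2=2$ such that $W\ge1/162$ for all $\eta,\sigma>0$.*

## 4 Conclusion

One affine recursion bounds the long-run error of DP-NSGD by $O(1+\eta^2d^2)$, which is the correct order for smooth, strongly convex losses. With the other constants fixed, the error stays bounded as $d$ grows if and only if $\eta=O(1/d)$, confirming the step size scaling proposed in [11]. Like that work, ours assumes strong convexity and does not cover general neural score networks.

## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *ACM CCS*, 2016.

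[2] J. M. Altschuler and K. Talwar. Concentration of the Langevin algorithm's stationary distribution. arXiv:2212.12629, 2022.

[3] N. Brosse, A. Durmus, É. Moulines, and S. Sabanis. The tamed unadjusted Langevin algorithm. arXiv:1710.05559, 2017.

[4] X. Chen, Z. S. Wu, and M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. arXiv:2006.15429, 2020.

[5] R. Das, A. Hashemi, S. Sanghavi, and I. S. Dhillon. On the convergence of differentially private federated learning on non-Lipschitz objectives, and with normalized client updates. arXiv:2106.07094, 2021.

[6] T. Dockhorn, T. Cao, A. Vahdat, and K. Kreis. Differentially private diffusion models. *Trans. Mach. Learn. Res.*, 2023.

[7] R. M. Gower, O. Sebbouh, and N. Loizou. SGD for structured nonconvex functions: Learning rates, minibatching and interpolation. In *AISTATS*, 2021.

[8] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 14:502–525, 1982.

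[9] J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. arXiv:2006.11239, 2020.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[11] Z. Huang and W. Tang. Diffusion generative models meet differential privacy: A theoretical insight. In *NeurIPS Workshop MLxOR*, 2025.

[12] A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. arXiv:2305.01588, 2023.

[13] L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg, and M. Takáč. SGD and Hogwild! Convergence without the bounded gradients assumption. arXiv:1802.03801, 2018.

[14] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706, 1994.

[15] X. Yang, H. Zhang, W. Chen, and T.-Y. Liu. Normalized/clipped SGD with perturbation for differentially private non-convex optimization. arXiv:2206.13033, 2022.

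## A Literature Review

The bound (1) is due to Huang and Tang [11], and we know of no other earlier proof. Yang et al. [15] formulated DP-NSGD and bounded the smallest gradient norm along its trajectory for nonconvex losses. Das et al. [5] analyzed normalized private updates through the distances between individual and global minimizers, as we do in Lemma 8. The non-vanishing bias of clipping and normalization is known [4, 12, 15], and the example in Proposition 7(3) is of the kind used in those works.

Deriving exponential moments from an inward drift is a classical method [8]. The closest arguments to ours concern Langevin algorithms. Brosse et al. [3, Proposition 3] treat a normalized full gradient with the function $\exp(a\sqrt{1+\|x\|^2})$ and the Gaussian log-Sobolev inequality. Altschuler and Talwar [2] track a Bessel function of the norm through the gradient step and then the noise step, and we follow the same order. Both [3] and the convex case of [2] argue separately inside and outside a ball.

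We borrow the function $\cosh\|\cdot\|$ from martingale inequalities in normed spaces [14]. Lemma 9 is a form of the classical comparison between the Euclidean and hyperbolic laws of cosines, proved by a chord bound in the manner of Hoeffding [10]. Our contribution is to apply these tools to DP-NSGD, where they give the sharp rate without a split into regions.

## B Detailed Proofs

Translate coordinates so that $x^*=0$, and write $V(y):=\cosh\|y\|$.

### B.1 Proof of Lemma 4

We first show that, far from the origin, the average step points inward.

**Lemma 8.** *For every $x\in\mathbb R^d$, $\ x^T\bar G(x)\ge\kappa\|x\|-b$.*

*Proof.* Let $a_i$ be the minimizer of $f_i$, and put $u=x-a_i$. Since $\nabla f_i(a_i)=0$, Assumptions 2 and 3 give

$$
u^TG_i(x)\ge\frac{C_3\|u\|^2}{r+C_1\|u\|}=\kappa\,\frac{\|u\|^2}{\|u\|+r/C_1}\ge\kappa\Big(\|u\|-\frac r{C_1}\Big).
$$

Using $\|G_i(x)\|\le1$, $\|u\|\ge\|x\|-\|a_i\|$ and $\kappa\le1$, we obtain

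$$
x^TG_i(x)\ge\kappa\|x\|-\frac r{C_1}-2\|a_i\|.
$$

Assumption 3 also gives $\|a_i\|\le\|\nabla f_i(0)\|/C_3$, so $\frac1n\sum_i\|a_i\|\le\sqrt{C_2}/C_3$ by Cauchy–Schwarz. Averaging over $i$ proves the claim. □

Next we bound the effect of one move on $V$. We read $\sinh(0)/0$ as $1$.

**Lemma 9.** *Let $y,v\in\mathbb R^d$ with $\|y\|=\rho$ and $\|v\|\le1$. For every $s\in\mathbb R$,*

$$
V(y+sv)\le V(y)\cosh s+(y^Tv)\,\frac{\sinh\rho}{\rho}\,\sinh s.
$$

*Proof.* Write $y^Tv=c\rho$ with $|c|\le1$. Then

$$
\|y+sv\|^2\le\rho^2+2c\rho s+s^2=\tfrac{1+c}2(\rho+s)^2+\tfrac{1-c}2(\rho-s)^2.
$$

The function $w\mapsto\cosh\sqrt w=\sum_{k\ge0}w^k/(2k)!$ is increasing and convex on $[0,\infty)$. Hence

$$
V(y+sv)\le\tfrac{1+c}2\cosh(\rho+s)+\tfrac{1-c}2\cosh(\rho-s)=\cosh\rho\cosh s+c\sinh\rho\sinh s.\qquad\square
$$

We now prove Lemma 4. Put

$$
y_t:=\tilde x_t/R,\qquad m_t:=\mathbb E\,V(y_t),\qquad\alpha:=\eta/R,\qquad\gamma:=\tfrac\kappa2\tanh\alpha\in(0,\tfrac12).
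$$

The update (2) becomes $y_{t+1}=y_t-\alpha G_{i_t}(Ry_t)-\alpha z_t$. The choice of $R$ in (5) ensures that

$$
b/R\le\kappa/2,\qquad\alpha(1+\sigma^2d)\le\kappa/4. \tag{6}
$$

**Gradient step.** Fix $y$ and let $\rho=\|y\|$. Lemma 8 and (6) give $y^T\bar G(Ry)\ge\kappa(\rho-\frac12)$. Since $\cosh\rho-1\le\sinh\rho\le\rho\cosh\rho$,

$$
y^T\bar G(Ry)\,\frac{\sinh\rho}\rho\ge\kappa\Big(\sinh\rho-\frac{\sinh\rho}{2\rho}\Big)\ge\kappa\Big(\frac{V(y)}2-1\Big).
$$

Apply Lemma 9 with $s=-\alpha$ and $v=G_i(Ry)$, and average over $i$:

$$
\frac1n\sum_{i=1}^nV\big(y-\alpha G_i(Ry)\big)\le V(y)\cosh\alpha-\kappa\Big(\frac{V(y)}2-1\Big)\sinh\alpha=\big((1-\gamma)V(y)+2\gamma\big)\cosh\alpha. \tag{7}
$$

**Noise step.** If $s\sim\mathcal N(0,\alpha^2\sigma^2)$, then $\mathbb E\sinh s=0$ and $\mathbb E\cosh s=e^{\alpha^2\sigma^2/2}$. For any fixed $y$ and any coordinate vector $e_j$, Lemma 9 therefore gives $\mathbb E\,V(y+se_j)\le e^{\alpha^2\sigma^2/2}V(y)$. Adding the $d$ independent coordinates of the noise one at a time yields

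$$
\mathbb E\,V(y-\alpha z_t)\le e^{\alpha^2\sigma^2d/2}\,V(y). \tag{8}
$$

**Recursion.** By (6), $\alpha\le1$, so $\tanh\alpha\ge\alpha/2$ and $\alpha^2(1+\sigma^2d)\le\kappa\alpha/4\le\gamma$. Since $\cosh\alpha\le e^{\alpha^2/2}$,

$$
e^{\alpha^2\sigma^2d/2}\cosh\alpha\le e^{\gamma/2}\le\frac1{1-\gamma/2}.
$$

The variables $y_t$, $i_t$ and $z_t$ are independent, so (8) followed by (7) gives

$$
m_{t+1}\le\frac{(1-\gamma)m_t+2\gamma}{1-\gamma/2}=4+q\,(m_t-4),\qquad q:=\frac{1-\gamma}{1-\gamma/2}\in(0,1).
$$

Since $m_0$ is finite, induction gives $m_t\le4+q^t(m_0-4)$, and the right-hand side tends to $4$. □

### B.2 Proof of Theorem 5

By (3), (4) and the inequality $\rho^4\le24\cosh\rho$,

$$
W_2(f(\tilde x_t),f^*)^2\le\frac{C_1^2R^4}4\,\mathbb E\|y_t\|^4\le6C_1^2R^4\,m_t.
$$

Lemma 4 now gives $\limsup_tW_2(f(\tilde x_t),f^*)\le\sqrt{24}\,C_1R^2\le5C_1R^2$. Since $d\ge1$, (5) gives $R=O(1+\eta d)$, so $R^2=O(1+\eta^2d^2)$. Both $1$ and $\eta^2d^2$ occur among the nonnegative terms of (1), so (1) follows. □

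### B.3 Proof of Proposition 7

The sequence $m_t$ is bounded, and hence so is $\mathbb E\|\tilde x_t\|^2$. By (3), (4) and Jensen's inequality,

$$
W\ge\frac{C_3}2\limsup_t\mathbb E\|\tilde x_t\|^2\ge\frac{C_3}2\Big(\limsup_t\mathbb E\|\tilde x_t\|\Big)^2. \tag{9}
$$

Expanding the square in (2) gives

$$
\mathbb E\|\tilde x_{t+1}\|^2\ge\mathbb E\|\tilde x_t\|^2-2\eta\,\mathbb E\big[\tilde x_t^T\bar G(\tilde x_t)\big]+\eta^2\sigma^2d.
$$

Boundedness therefore forces $\limsup_t\mathbb E[\tilde x_t^T\bar G(\tilde x_t)]\ge\eta\sigma^2d/2$. Statement 1 follows from (9) and $x^T\bar G(x)\le\|x\|$. Statement 2 follows from (9) because in that example $C_3=1$ and $x^T\bar G(x)\le\|x\|^2/r$.

For statement 3, take $n=3$ and $f_i(x)=\frac12\|x-a_i\|^2$, with $a_1=a_2=-e_1$ and $a_3=2e_1$. Then $x^*=0$, $C_2=2$ and $\bar G(0)=e_1/9$. The map $u\mapsto u/(1+\|u\|)$ is 1-Lipschitz, so $e_1^T\bar G(x)\ge\frac19-\|x\|$. Hence

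$$
\mathbb E[e_1^T\tilde x_{t+1}]\le\mathbb E[e_1^T\tilde x_t]-\eta\big(\tfrac19-\mathbb E\|\tilde x_t\|\big).
$$

Boundedness forces $\limsup_t\mathbb E\|\tilde x_t\|\ge\frac19$, and (9) gives $W\ge1/162$. □
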